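# First-Visit Trust Region Bounds for State-wise Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise safe reinforcement learning constrains the expected maximum cost along a trajectory. Its trust region guarantee, due to Zhao et al., charges a policy change at every time step. The resulting penalty can grow quadratically with the horizon, and it does not scale with the current safety level. We strengthen this guarantee so that each state is charged once, however often it is visited. Let $\Theta$ be the largest total spread of the importance ratios over the distinct states of a trajectory. We prove that the usual surrogate predicts the new maximum state-wise cost to within $O(\Theta^2e^{\Theta})$ times the current cost. The constant is universal, and no discounting or mixing is assumed. If $n$ states are updated with spread at most $\bar\rho\le 1/n$, the relative error is $O(n^2\bar\rho^2)$ at every horizon, and this order is optimal. The same bound holds for the probability of exceeding any cost threshold. The proof rests on a second-order inequality for renewal processes that is uniform in time and in the inter-arrival law.

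## 1 Introduction

Many safety requirements, such as collision avoidance, concern the worst moment of an episode. State-wise Constrained Policy Optimization (SCPO) (Zhao et al., 2024a) handles them by constraining the expected maximum cost $\mathcal J_D$. Its main theorem bounds $\mathcal J_D$ for a new policy by a surrogate computed from the old policy, plus a penalty.

This penalty is weakest where state-wise safety matters most. It has one explicit factor of the horizon $H$ and a second one inside the unnormalized state distribution, although the maximum cost stays bounded as episodes lengthen. It also need not be small when $\mathcal J_D$ is small, so it can exceed a tight safety budget many times over. Later finite-horizon bounds reduce the power of $H$, but they still accumulate divergence over time.

Our starting point is that a stationary policy makes the same change at every return to a state. We show that these repetitions add nothing to the order of the surrogate error. Our contributions are as follows.

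- We prove a bound for arbitrary pairs of stationary policies that contains the SCPO theorem as a special case (Theorem 1). For bounded importance ratios, it is second order in the update, proportional to the current cost, and uniform in $H$.
- We extend it from the mean of the maximum cost to every tail probability (Proposition 1), and derive a safe policy update with a multiplicative margin (Proposition 2).
- We show that its order is optimal, that a per-state KL constraint cannot replace the ratio constraint, and that the analogous bound on the third derivative is false (Proposition 3).

## 2 Related Work

### 2.1 Trust Region Bounds

The surrogate and its error bounds go back to Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). Zhao et al. (2024a) adapt them to the undiscounted maximum cost. Zhao et al. (2024b) keep that bound for the mean and add variance bounds to obtain high-probability constraints.

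For bounded trajectory returns, the strongest published finite-horizon bounds we know are those of Li et al. (2025) and Qi et al. (2026). The former take the minimum of several bounds of order $H^{3/2}$ and $H$. The latter give a bound linear in the total variation summed along the trajectory. All of these can diverge with $H$ for a fixed policy change on three states (Section 5).

Ao et al. (2026) study trust regions defined by bounded ratios in discounted problems. Like them, we compare the new policy with an intermediate policy of bounded ratio.

### 2.2 Horizon-Free Perturbation Bounds

Entrywise relative perturbation bounds for stationary distributions are classical (O'Cinneide, 1993; Thiede et al., 2015). For a fixed finite horizon, the closest result is the multiplicative performance difference lemma of Zhang et al. (2022). It states that changing each transition probability of an $S$-state model by a factor within $e^{\pm\varepsilon}$ changes the value of a stationary policy, for nonnegative rewards, by a factor within $e^{\pm4S\varepsilon}$. Zhou et al. (2026) prove a related horizon-free bound on the total deviation of value functions.

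These are first-order results. The error they allow is at least as large as the surrogate itself, so they cannot certify an update from the surrogate's sign. We borrow from Zhang et al. the idea of perturbing one state at a time, and our estimate (16) is a version of their lemma. The second-order estimate (17) is, to our knowledge, new.

## 3 Problem Formulation

### 3.1 Preliminaries

We consider a time-homogeneous MDP with finite state and action spaces, initial distribution $\mu$, and steps $t=0,\dots,H$. The cost of step $t$ is $C_t=C(s_t,a_t,s_{t+1})\in[0,C_{\max}]$. A reward $R\ge0$ defines the performance $\mathcal J(\pi)=\mathbb E_\pi\sum_{t\le H}\gamma^tR_t$, where $\gamma\in(0,1]$.

### 3.2 Maximum Markov Decision Process

Following Zhao et al. (2024a), set $M_0=0$ and $M_{t+1}=\max\{M_t,C_t\}$. The augmented state is $\hat s_t=(s_t,M_t)$, and the cost increment is $D_t=M_{t+1}-M_t\ge0$. Policies are stationary on augmented states, and

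$$\mathcal J_D(\pi)=\mathbb E_\pi\sum_{t=0}^HD_t=\mathbb E_\pi\max_{t\le H}C_t. \tag{1}$$

Let $V_t^\pi,Q_t^\pi,A_t^\pi$ be the value, action-value and advantage functions of $D$ at time $t$. We display the time index, which is implicit in Zhao et al., because finite-horizon values depend on it. Let $d^\pi_t$ be the law of $\hat s_t$ and let $\bar d^\pi=\sum_{t\le H}d^\pi_t$, a measure of mass $H+1$. The surrogate and its error are

$$\mathcal L_D(\pi',\pi)=\sum_{t=0}^H\mathbb E_{\hat s\sim d^\pi_t,\,a\sim\pi'}A^\pi_t(\hat s,a),\qquad \mathcal E_D(\pi',\pi)=\mathcal J_D(\pi')-\mathcal J_D(\pi)-\mathcal L_D(\pi',\pi). \tag{2}$$

With $\epsilon=\max_{t,\hat s}|\mathbb E_{a\sim\pi'}A^\pi_t(\hat s,a)|$, Theorem 1 of Zhao et al. (2024a) reads

$$\mathcal E_D(\pi',\pi)\le2(H+1)\,\epsilon\;\mathbb E_{\hat s\sim\bar d^\pi}\mathcal D_{TV}(\pi'\|\pi)[\hat s]. \tag{3}$$

### 3.3 First-Visit Distance

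Let $\tilde\pi$ and $\pi$ have the same support at every state. Define the *ratio spread* at a state, and its sum over the **set** of states visited so far:

$$\rho(\hat s)=\frac{\max_a\tilde\pi(a|\hat s)/\pi(a|\hat s)}{\min_a\tilde\pi(a|\hat s)/\pi(a|\hat s)}-1,\qquad\Theta_t=\sum_{\hat s\in\{\hat s_0,\dots,\hat s_t\}}\rho(\hat s). \tag{4}$$

Here $a$ ranges over the support, and $\log(1+\rho)$ is Hilbert's projective distance. The *first-visit distance* $\Theta(\tilde\pi,\pi)$ is the maximum of $\Theta_H$ over trajectories that have positive probability under $\pi$. If the policies differ at $n$ augmented states and $\rho\le\bar\rho$, then

$$\Theta(\tilde\pi,\pi)\le\min\{n,H+1\}\,\bar\rho. \tag{5}$$

We also use a cost-weighted average, which can be estimated from rollouts of $\pi$:

$$\Omega(\tilde\pi,\pi)=\mathbb E_\pi\sum_{t=0}^H\Theta_tD_t\;\le\;\Theta(\tilde\pi,\pi)\,\mathcal J_D(\pi). \tag{6}$$

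## 4 First-Visit Constrained Policy Optimization

Throughout, $\kappa=4068$. Let $\mathcal L(\pi',\pi)$ be the usual reward surrogate, that is, the derivative of $\mathcal J((1-\theta)\pi+\theta\pi')$ at $\theta=0$. For costs $C_1,\dots,C_m$ with limits $w_i$, augment the state by all $m$ running maxima. Consider the following update over any policy class containing $\pi_k$, where $\Theta=\Theta(\pi,\pi_k)$ is taken to be infinite if the supports differ:

$$\begin{aligned}\pi_{k+1}\in\arg\max_\pi\;&\mathcal L(\pi,\pi_k)\\ \text{s.t. }\;&\Theta\le\delta,\\ &(1+\kappa\Theta^2e^\Theta)\,\mathcal J_{D_i}(\pi_k)+\mathcal L_{D_i}(\pi,\pi_k)\le w_i,\quad i=1,\dots,m.\end{aligned} \tag{7}$$

**Theoretical guarantees.** The update is justified by our main result.

**Theorem 1 (First-Visit State-wise Maximum Cost Bound).** *Let $\pi,\pi'$ be any stationary policies. Let $\tilde\pi$ be any stationary policy with the same support as $\pi$, and write $\Theta=\Theta(\tilde\pi,\pi)$ and $\Omega=\Omega(\tilde\pi,\pi)$. Then*

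$$\begin{aligned}|\mathcal E_D(\pi',\pi)|\le{}&\kappa\,\Theta e^{\Theta}\min\{\Theta\mathcal J_D(\pi),\,e^\Theta\Omega\}\\&+2\Big(\min\{H\epsilon,C_{\max}\}+(e^\Theta-1)C_{\max}\Big)\,\mathbb E_{\hat s\sim\bar d^\pi}\mathcal D_{TV}(\pi'\|\tilde\pi)[\hat s].\end{aligned} \tag{8}$$

*In particular, if $\pi'$ and $\pi$ have the same support and $\Theta=\Theta(\pi',\pi)$, then for every horizon*

$$\boxed{\;\big|\mathcal J_D(\pi')-\mathcal J_D(\pi)-\mathcal L_D(\pi',\pi)\big|\le\kappa\,\Theta^2e^{\Theta}\,\mathcal J_D(\pi).\;} \tag{9}$$

The proof is in Appendices A and B. Choosing $\tilde\pi=\pi$ gives $\Theta=0$. Then (8) is a two-sided form of (3), with $(H+1)\epsilon$ reduced to $\min\{H\epsilon,C_{\max}\}$, and it also recovers the linear bound of Qi et al. (2026). Choosing $\tilde\pi=\pi'$ gives (9), which is the substance of the theorem. For intermediate choices, only the part of the update that leaves the ratio constraint is summed over time.

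The next result controls the whole distribution of the maximum cost. For $\lambda\ge0$, let $p_\lambda(\pi)=\mathbb P_\pi(\max_{t\le H}C_t>\lambda)$. This is the expected sum of the increments $D^\lambda_t=\mathbf 1\{M_t\le\lambda<C_t\}$. Let $\mathcal L_\lambda$ be the corresponding surrogate.

**Proposition 1 (Violation Probabilities).** *Let $\pi',\pi$ have the same support, and let $\Theta=\Theta(\pi',\pi)$. For every $\lambda\ge0$,*

$$|p_\lambda(\pi')-p_\lambda(\pi)-\mathcal L_\lambda(\pi',\pi)|\le\kappa\Theta^2e^\Theta p_\lambda(\pi). \tag{10}$$

*If the two policies do not depend on $M$, the following also hold.*

1. *In (9) and (10), $\Theta$ may be computed over distinct physical states $s$.*
2. *Let the state and action spaces be arbitrary, with $C=C(s,a)$ and $P(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_i$ for probability vectors $\phi(s,a)$ and probability measures $\mu_i$. If $0<l\le d\pi'/d\pi\le u$ everywhere, then (9) and (10) hold with $\Theta=(d+1)(u/l-1)$.*

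**Proposition 2 (Constraint Satisfaction and Performance).** *Suppose $\mathcal J_{D_i}(\pi_k)\le w_i$ for all $i$. Then (7) is feasible, and any solution satisfies*

$$\mathcal J_{D_i}(\pi_{k+1})\le w_i\ \text{ for all } i,\qquad\mathcal J(\pi_{k+1})\ge(1-\kappa\delta^2e^\delta)\,\mathcal J(\pi_k).$$

Both propositions are proved in Appendix C. The factor in the performance guarantee involves neither $H$ nor $1/(1-\gamma)$.

## 5 Comparison and Tightness

We address four questions.

- **Q1.** How much can (9) gain over earlier bounds?
- **Q2.** Is its dependence on $\Theta$ optimal?
- **Q3.** Could a per-state KL constraint give a bound uniform in $H$?
- **Q4.** Does the estimate extend to higher derivatives?

**Comparison with earlier bounds.** Take three states: *cruise* (initial), *edge*, and an absorbing state. In *cruise*, action 1 leads to *edge* with probability $1/H$, and in all other cases the agent stays. At *edge*, action 1 costs 1 and leads to absorption, while action 0 returns to *cruise*. All other costs vanish. Let $\pi$ be uniform, and let $\pi'$ play action 1 with probability $(1+\eta)/2$ in these two states, where $0<\eta\le1/2$.

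The last step at *edge* gives $\epsilon\ge\eta/2$. Under $\pi$, the agent stays in *cruise* throughout with probability at least $1/2$, so $\mathbb E_{d_t^\pi}\mathcal D_{TV}\ge\eta/4$ at every step. The trajectory laws are at total variation distance at least $\eta/2$. On the other hand, $\Theta\le4\eta/(1-\eta)$. Substituting these values answers **Q1**:

| Bound | Penalty in this example |
|---|---|
| Zhao et al. (2024a) | at least $(H+1)^2\eta^2/4$ |
| Li et al. (2025); Qi et al. (2026) | at least a constant times $H\eta^2$ |
| Theorem 1 | $O(\eta^2)$, uniformly in $H$ |

The KL divergence between the trajectory laws is also of order $H\eta^2$ here. So even a penalty linear in that divergence would lose a factor of $H$.

**Lower bounds.** The three parts of the next proposition answer **Q2**, **Q3** and **Q4**. The proof is in Appendix D.

**Proposition 3 (Tightness).** *There are examples with costs in $\{0,1\}$ that have the following properties.*

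1. *For every $H$, $2\le n\le H+1$ and $\eta>0$, there is a sequence of updates at $n$ states along which $\Theta\to n\eta$ and*
$$\mathcal E_D/\mathcal J_D(\pi)\to(1+\eta)^n-1-n\eta\ge(n\eta)^2/4.$$
2. *On three states, there is a sequence with $H\to\infty$ along which $\max_{\hat s}\mathcal D_{KL}(\pi'\|\pi)[\hat s]\to0$ but $\mathcal E_D\to\frac54e^{-1/2}-2e^{-1}>0.02$.*
3. *Let $F(\theta)=\mathcal J_D((1-\theta)\pi+\theta\pi')$. Among updates at a single state with $\Theta=1$, the ratio $F'''(0)/F(0)$ is unbounded.*

Put $n_H=\min\{n,H+1\}$ and suppose $n_H\ge2$ and $n_H\bar\rho\le1$. By (5), (9) and part 1, the worst relative error over updates at $n$ states with spread at most $\bar\rho$ is of exact order $n_H^2\bar\rho^2$. Taking $\eta=\Theta/n$ and $n\to\infty$ in part 1 gives the limit $e^\Theta-1-\Theta$. Hence the exponential rate in (9) is also optimal.

## 6 Conclusion and Future Work

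For stationary policies, the surrogate error for the maximum state-wise cost is controlled by the distinct states that a trajectory can visit. This gives a trust region bound of optimal order that is uniform in the horizon and proportional to the current risk at every threshold.

**Limitations and future work.** The constant $\kappa$ is large and has not been optimized. If states never recur and there is no latent structure as in Proposition 1, then $\Theta$ can be as large as $(H+1)\bar\rho$. In that case (9) is still a relative bound, but it is not horizon-free, and earlier bounds may be smaller. Unbounded ratios are handled only through the second term of (8). Finally, like (3), our bounds assume exact advantages, and we have not evaluated (7) empirically.

## Appendix A. Preliminaries

The goal of this appendix is Lemma 4, which bounds the interaction of two perturbed renewal processes. The last-renewal identity and the integrated-tail distribution used below are classical (Feller, 1971). The summation over scales follows the pattern of Young's (1936) estimate for Stieltjes integrals.

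We work with formal power series $a=\sum_{j\ge0}a_jz^j$, with $a_j=0$ for $j<0$, and write $\langle a\rangle_s=\sum_{j\le s}a_j$. Fix $t\ge0$. For integers $r\ge1$, define

$$\|a\|=\sum_{j\le t}|a_j|,\qquad\|a\|_*=\max_{s\le t}|\langle a\rangle_s|,\qquad W_r(a)=\max_{s\le t}\sum_{s-r<j\le s}|a_j|.$$

Expanding products gives

$$\|ab\|\le\|a\|\|b\|,\qquad\|ab\|_*\le\|a\|\|b\|_*,\qquad W_r(ab)\le\|a\|W_r(b).$$

Moreover, $\langle a(1-z^i)\rangle_s=\sum_{s-i<j\le s}a_j$. Hence, for any probability generating polynomial $K$ of degree at most $r$,

$$\|a(1-K)\|_*\le W_r(a). \tag{11}$$

Let $\ell$ be a random variable in $\{1,2,\dots,\infty\}$, and put $\nu=\mathbb Ez^\ell$, with $z^\infty=0$. We call $U=1/(1-\nu)$ a *renewal series*. Its coefficient $U_j$ is the probability of a renewal at time $j$. For a bounded variable $f$ jointly distributed with $\ell$, define

$$\Psi[f]=\mathbb E[f(1-z^\ell)],\qquad\Gamma[f]=\mathbb E[(f-\mathbb Ef)z^\ell].$$

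Then $U\Psi[f]=\mathbb Ef-U\Gamma[f]$. For every $s\ge0$,

$$\langle U\Psi[f]\rangle_s=\mathbb E\Big[f\sum_{s-\ell<j\le s}U_j\Big],\qquad\mathbb E\sum_{s-\ell<j\le s}U_j=1, \tag{12}$$

where the second identity is the case $f=1$.

Replacing $\ell$ by $\min\{\ell,t+1\}$ changes none of these series modulo $z^{t+1}$. For the rest of this appendix we therefore assume $\ell\le t+1$ and work modulo $z^{t+1}$.

**Lemma 1.** *Any two renewal series satisfy $\|U\|\|\tilde U\|\le2\|U\tilde U\|$.*

*Proof.* Let $\Sigma=\|U\|\|\tilde U\|-\|U\tilde U\|$. This is the sum of $U_i\tilde U_j$ over $i,j\le t$ with $i+j>t$. For fixed $i$, the index $j$ ranges over $i$ consecutive integers. Restarting at the first renewal in this range shows that its $\tilde U$-mass is at most $\sum_{j<i}\tilde U_j$. Thus $\Sigma\le\sum_{j<i\le t}U_i\tilde U_j$. By symmetry, $\Sigma\le\sum_{i<j\le t}U_i\tilde U_j$. Adding gives $2\Sigma\le\|U\|\|\tilde U\|$. ∎

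**Lemma 2.** *Let $N=\|U\|$. There is a nondecreasing function $q$ with $\mathbb Eq(\ell)\le72\sqrt N$ such that, for all $f$ and $r$,*

$$\|U\Gamma[f]\|\le3\sqrt{N\,\mathbb Ef^2},\qquad W_r(U^2\Gamma[f])\le q(r)\sqrt{\mathbb Ef^2}.$$

*Proof.* For $\alpha\ge0$, set

$$Y_\alpha=(1+\alpha-\nu)^{-1}=\sum_{k\ge1}(1+\alpha)^{-k}\nu^{k-1},\qquad N_\alpha=\min\{N,1/\alpha\}.$$

The coefficients of $Y_\alpha$ lie between $0$ and those of $Y_0=U$, and $\|Y_\alpha\|\le N_\alpha$.

*Step 1.* We show that

$$\|Y_\alpha\Gamma[f]\|\le3\sqrt{N_\alpha\mathbb Ef^2}. \tag{13}$$

Take independent copies $(\ell_i,f_i)$ of $(\ell,f)$. Put $S_k=\ell_1+\dots+\ell_k$ and $\tau_k=\mathbb P(S_k\le t)$. By exchangeability,

$$\nu^{k-1}\Gamma[f]=\mathbb E\Big[\frac1k\sum_{i\le k}(f_i-\mathbb Ef)\,z^{S_k}\Big].$$

Cauchy–Schwarz gives $\|\nu^{k-1}\Gamma[f]\|\le\sqrt{\tau_k\mathbb Ef^2/k}$. Since $\sum_{k\ge0}(k+1)\tau_k=\|U^2\|\le N^2$, a second application gives

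$$\sum_{k\ge1}\sqrt{\tau_k/k}\le\sum_{1\le k\le N}k^{-1/2}+N\Big(\sum_{k>N}\frac1{k(k+1)}\Big)^{1/2}\le3\sqrt N.$$

For $\alpha>0$, the weights $(1+\alpha)^{-k}$ lie in $[0,1]$ and sum to $1/\alpha$. Therefore

$$\sum_{k\ge1}(1+\alpha)^{-k}k^{-1/2}\le\int_0^{1/\alpha}x^{-1/2}dx=2/\sqrt\alpha.$$

These two bounds prove (13). The case $\alpha=0$ is the first claim of the lemma.

*Step 2.* We show that

$$\mathbb E\,W_\ell(Y_\alpha^2)\le4N_\alpha. \tag{14}$$

Let $y_j$ be the coefficients of $Y_\alpha$ for $0\le j\le t$, and zero otherwise. Write $y(I)=\sum_{j\in I}y_j$. Fix $s\le t$, and partition $\mathbb Z$ into blocks $I_k=[kr,(k+1)r)$. If $i\in I_k$ and $s-r<i+j\le s$, then $s-j\in I_k\cup I_{k+1}$.

Both $\sum_ky(I_k)^2$ and $\sum_ky(s-I_k)^2$ are at most $\sum_{|i-j|<r}y_iy_j$. So Cauchy–Schwarz gives

$$\sum_{s-r<i+j\le s}y_iy_j\le2\sum_{|i-j|<r}y_iy_j\le4\sum_iy_i\sum_{i-r<j\le i}U_j.$$

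The right side does not depend on $s$. Put $r=\ell$, take expectations and apply (12) to obtain (14).

*Step 3.* Coefficientwise, $\frac{d}{d\alpha}Y_\alpha^2=-2Y_\alpha^3$, and $Y_\alpha\to0$ as $\alpha\to\infty$. Hence

$$U^2\Gamma[f]=2\int_0^\infty Y_\alpha^2\cdot Y_\alpha\Gamma[f]\,d\alpha.$$

By (13), the second claim holds with $q(r)=6\int_0^\infty W_r(Y_\alpha^2)\sqrt{N_\alpha}\,d\alpha$. This function is nondecreasing, and (14) gives

$$\mathbb Eq(\ell)\le24\int_0^\infty N_\alpha^{3/2}d\alpha=72\sqrt N.\qquad∎$$

**Lemma 3.** *Let $\beta=U\Psi[g]$ with $|g|\le1$. There are series $\beta^{(0)},\beta^{(1)},\dots$, eventually equal to $\beta$, such that*

$$\|\beta^{(m)}\|\le7\cdot2^m,\qquad\sum_{m\ge0}2^m\|U(\beta^{(m+1)}-\beta^{(m)})\|_*\le386\,\|U\|.$$

*Proof.* Replacing $g$ by $\mathbb E[g\mid\ell]$ leaves $\beta$ unchanged. So we may realize both variables as functions of a uniform $\xi\in(0,1)$, with $\ell=r(\xi)$ for a nonincreasing function $r$. Put

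$$N=\|U\|,\qquad p_m=4^m/N,\qquad\chi_m=\mathbf 1\{\xi\le p_m\},\qquad\bar\chi_m=1-\chi_m.$$

For $p_m<1$, define $r_m=r(p_m)$ and

$$K_m=\frac{\Psi[\bar\chi_m]}{(1-z)\,\mathbb E[\ell\bar\chi_m]},\qquad K^g_m=\frac{\Psi[g\bar\chi_m]}{(1-z)\,\mathbb E[\ell\bar\chi_m]}.$$

Since $(1-z^\ell)/(1-z)=1+\dots+z^{\ell-1}$, the series $K_m$ is a probability generating polynomial of degree less than $r_m$, and $\|K_m^g\|\le1$. For $p_m\ge1$, set $K_m=1$ and $K^g_m=0$.

In both cases $K_m\Psi[g\bar\chi_m]=K^g_m\Psi[\bar\chi_m]$. Split $g=g\chi_m+g\bar\chi_m$, and use $U\Psi[f]=\mathbb Ef-U\Gamma[f]$ together with $\Gamma[\bar\chi_m]=-\Gamma[\chi_m]$. This gives

$$K_m\beta=\big(K_m\mathbb E[g\chi_m]+K^g_m\mathbb E\bar\chi_m\big)-K_mU\Gamma[g\chi_m]+K^g_mU\Gamma[\chi_m].$$

The term in parentheses has norm at most $1$. Both $g\chi_m$ and $\chi_m$ have second moment at most $p_m$. By Lemma 2,

$$\|K_m\beta\|\le1+6\sqrt{Np_m}\le7\cdot2^m,\qquad W_r(UK_m\beta)\le W_r(U)+2\sqrt{p_m}\,q(r). \tag{15}$$

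Define $\beta^{(m)}=\beta\prod_{j\ge m}K_j$. It equals $\beta$ once $p_m\ge1$, and the first claim follows from (15).

Now let $p_m<1$. Since $\mathbb P(\ell\ge r_m)\ge p_m$, identity (12) gives $W_{r_m}(U)\le1/p_m$. Also $\beta^{(m+1)}-\beta^{(m)}=\beta^{(m+1)}(1-K_m)$. By (11) and (15),

$$\|U(\beta^{(m+1)}-\beta^{(m)})\|_*\le W_{r_m}(UK_{m+1}\beta)\le\frac1{p_m}+4\sqrt{p_m}\,q(r_m).$$

Multiply by $2^m$ and sum over $m$. The total is at most

$$2N+4\sqrt N\sum_{m:\,p_m<1}p_mq(r_m).$$

Monotonicity gives $p_mq(r_m)\le\frac43\int_{p_m/4}^{p_m}q(r(x))\,dx$, and these intervals do not overlap. The last sum is therefore at most $\frac43\mathbb Eq(\ell)\le96\sqrt N$. The total is at most $386N$. ∎

**Lemma 4.** *Suppose $\Lambda=U_1\tilde U_1=U_2\tilde U_2$, where all four factors are renewal series. For $i=1,2$, let $\beta_i=U_i\Psi_i[g_i]$ with $|g_i|\le1$, where $\Psi_i$ refers to the inter-arrival variable of $U_i$. Then*

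$$\|\Lambda\beta_1\beta_2\|_*\le16261\,\|\Lambda\|.$$

*Proof.* With the sequences from Lemma 3, we have the finite telescoping sum

$$\beta_1\beta_2=\beta_1^{(0)}\beta_2^{(0)}+\sum_m(\beta_1^{(m+1)}-\beta_1^{(m)})\beta_2^{(m)}+\sum_m\beta_1^{(m+1)}(\beta_2^{(m+1)}-\beta_2^{(m)}).$$

Multiply by $\Lambda$. Use the first factorization in the first sum and the second factorization in the second sum. Lemma 3 gives

$$\|\Lambda\beta_1\beta_2\|_*\le49\|\Lambda\|+7\cdot386\,\|U_1\|\|\tilde U_1\|+14\cdot386\,\|U_2\|\|\tilde U_2\|.$$

By Lemma 1, this is at most $(49+42\cdot386)\|\Lambda\|=16261\|\Lambda\|$. ∎

## Appendix B. Proof for Theorem 1

### B.1 A Second-Order Bound for Markov Chains

**Theorem 2.** *Let $P_0,P_1$ be stochastic matrices and $c_0,c_1$ nonnegative vectors on a finite set. Suppose that for each $x$ there are numbers $0<l_x\le1\le u_x$ with*

$$l_xP_0(x,\cdot)\le P_1(x,\cdot)\le u_xP_0(x,\cdot),\qquad l_xc_0(x)\le c_1(x)\le u_xc_0(x).$$

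*Let $(P_\theta,c_\theta)$ be the linear interpolation, and let $(X_j)$ be the chain started from $\mu$. Put $\rho(x)=u_x/l_x-1$, define $\Theta_j$ and $\Theta$ as in Section 3.3, and set*

$$F(\theta)=\mathbb E_\theta\sum_{j\le H}c_\theta(X_j),\qquad\Omega_\theta=\mathbb E_\theta\sum_{j\le H}\Theta_jc_\theta(X_j).$$

*Then, for $\theta\in[0,1]$,*

$$e^{-\Theta}F(0)\le F(\theta)\le e^\Theta F(0), \tag{16}$$

*and*

$$|F(1)-F(0)-F'(0)|\le\kappa\,\Theta e^\Theta\min\{\Theta F(0),\,e^\Theta\Omega_0\}. \tag{17}$$

*Proof.* Write $a\lhd a'$ if $|\langle a\rangle_s|\le\langle a'\rangle_s$ for all $s$. Since $\langle ab\rangle_s=\sum_jb_j\langle a\rangle_{s-j}$,

$$a\lhd a'\ \text{ and }\ |b_j|\le b'_j\text{ for all }j\quad\Longrightarrow\quad ab\lhd a'b'. \tag{18}$$

All the $P_\theta$ have the same support, so $\Theta$ does not depend on $\theta$. Fix $\theta$, and abbreviate $P=P_\theta$, $c=c_\theta$, $\Delta=P_1-P_0$ and $\dot c=c_1-c_0$. The ratios $\Delta(x,y)/P(x,y)$ and $\dot c(x)/c(x)$ lie between

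$$g^-_x=\frac{l_x-1}{1+\theta(l_x-1)}\le0\qquad\text{and}\qquad g^+_x=\frac{u_x-1}{1+\theta(u_x-1)}\ge0.$$

When a denominator of these ratios vanishes, so does the numerator. Furthermore,

$$g^+_x-g^-_x=\frac{u_x-l_x}{(1+\theta(u_x-1))(1+\theta(l_x-1))}\le\frac{u_x-l_x}{l_x}=\rho(x).$$

Let $G=(I-zP)^{-1}$, $v=Gc$ and $\zeta=\dot c+z\Delta v$. Differentiating $F=\langle\mu Gc\rangle_H$ gives

$$F'=\langle\mu G\zeta\rangle_H,\qquad F''=2\langle\mu G\,z\Delta G\,\zeta\rangle_H. \tag{19}$$

*Step 1: excursions from a state.* Let $T_x=\inf\{j\ge0:X_j=x\}$, and define

$$h(y,x)=\mathbb E_yz^{T_x},\qquad h_x=\mathbb E_\mu z^{T_x},\qquad G^x(y',y)=\sum_jz^j\,\mathbb P_{y'}(X_j=y,\ j<T_x).$$

The strong Markov property gives $G(y',y)=G^x(y',y)+h(y',x)G(x,y)$.

For the chain started at $x$, let $\ell_x$ be the first return time, with renewal series $U_x=G(x,x)$. Let $g_x=\Delta(x,X_1)/P(x,X_1)$. It has mean zero, because the rows of $\Delta$ sum to zero. Set

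$$\beta_x=U_x\,\mathbb E_x[g_xz^{\ell_x}]=-U_x\Psi_x[g_x],$$

$$e(x,y)=\mathbf 1_{x=y}+(zPG^x)(x,y),\qquad\dot e(x,y)=(z\Delta G^x)(x,y),$$

$$\sigma_x=c(x)+(zPG^xc)(x),\qquad\dot\sigma_x=\dot c(x)+(z\Delta G^xc)(x).$$

Inserting the decomposition of $G$ yields

$$(\mu G)(x)=h_xU_x,\qquad G(x,y)=U_xe(x,y)=h(x,y)U_y,\qquad v(x)=U_x\sigma_x,$$

$$U_x(z\Delta G)(x,y)=U_x\dot e(x,y)+\beta_xG(x,y),\qquad\zeta(x)=\dot\sigma_x+\beta_x\sigma_x. \tag{20}$$

Coefficientwise, we have $|\dot e(x,y)|\le\rho(x)e(x,y)$ and $g^-_x\sigma_x\le\dot\sigma_x\le g^+_x\sigma_x$. By (12), every partial sum of $\beta_x$ lies in $[-g^+_x,-g^-_x]$. Consequently,

$$\beta_x\lhd\rho(x),\qquad\zeta(x)\lhd\rho(x)\sigma_x. \tag{21}$$

*Step 2: the first derivative.* Let

$$\omega_x(\theta)=\langle h_xv(x)\rangle_H=\mathbb E\sum_{j\le H}c(X_j)\mathbf 1\{T_x\le j\}.$$

By (18), (19) and (21),

$$|F'|\le\sum_x\rho(x)\omega_x(\theta)=\Omega_\theta\le\Theta F.$$

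Grönwall's inequality proves (16).

Next apply (16) to the chain $(X_j,\mathbf 1\{T_x\le j\})$ with cost $c(X_j)\mathbf 1\{T_x\le j\}$. It obeys the same ratio bounds. It has at most two copies of each state, so its first-visit distance is at most $2\Theta$. Hence $\omega_x(\theta)\le e^{2\Theta}\omega_x(0)$, and

$$\Omega_\theta\le\min\{\Theta e^\Theta F(0),\ e^{2\Theta}\Omega_0\}. \tag{22}$$

*Step 3: the interaction of two states.* We claim that, for all $x,y$,

$$\beta_x\beta_yG(x,y)\lhd4066\,\rho(x)\rho(y)\,G(x,y). \tag{23}$$

For $x\ne y$ and $i,j\in\{x,y\}$, let $f_{ij}=\mathbb E_i[z^T;X_T=j]$, where $T$ is the first positive time in $\{x,y\}$. The restriction of $G$ to $\{x,y\}$ is $(I-f)^{-1}$. With $\Lambda=1/\det(I-f)$, this gives

$$G(x,y)=f_{xy}\Lambda,\qquad\Lambda=U_x\cdot\frac1{1-f_{yy}}=U_y\cdot\frac1{1-f_{xx}}.$$

All four factors are renewal series. For $x=y$, take $\Lambda=G(x,x)=U_x\cdot1$, where $1$ is the renewal series of $\ell=\infty$. In either case, by (18), it suffices to prove (23) with $\Lambda$ in place of $G(x,y)$.

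The range of $g_x$ lies in an interval of length at most $\rho(x)$ that contains $0$. So we can write $-g_x=\frac{\rho(x)}2(m_x+g^0_x)$, with a constant $|m_x|\le1$ and a variable $|g_x^0|\le1$. Then

$$\beta_x=\frac{\rho(x)}2(m_x+\beta^0_x),\qquad\beta^0_x=U_x\Psi_x[g^0_x].$$

By (12), $\beta_x^0\lhd1$. Lemma 4 holds for every $t$, so $\Lambda\beta^0_x\beta^0_y\lhd16261\Lambda$. Expanding the product gives the constant $(3+16261)/4=4066$, which proves (23).

*Step 4: the second derivative.* By (19) and (20),

$$\tfrac12F''=\sum_{x,y}\Big\langle h_x\Big[U_x\dot e(x,y)\zeta(y)+\beta_xG(x,y)\dot\sigma_y+\beta_x\beta_yG(x,y)\sigma_y\Big]\Big\rangle_H.$$

By (18) and (21), each of the first two terms in brackets is $\lhd\rho(x)\rho(y)G(x,y)\sigma_y$. By (23), the third satisfies the same relation with the factor $4066$. Since $G(x,y)\sigma_y=h(x,y)v(y)$,

$$\tfrac12|F''|\le\kappa\sum_{x,y}\rho(x)\rho(y)\,\langle h_xh(x,y)v(y)\rangle_H.$$

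The last factor is the expected cost up to time $H$, counted from the first visit to $y$ at or after $T_x$. It is at most $\mathbb E\sum_{j\le H}c(X_j)\mathbf 1\{T_x\le j,\ T_y\le j\}$. Therefore

$$\tfrac12|F''(\theta)|\le\kappa\,\mathbb E\sum_{j\le H}\Theta_j^2\,c(X_j)\le\kappa\,\Theta\,\Omega_\theta.$$

Taylor's theorem and (22) give (17). ∎

### B.2 From Chains to Policies

For any two policies, the performance difference identity of Kakade and Langford (2002) can be written as

$$\mathcal J_D(\pi_1)-\mathcal J_D(\pi_2)=\sum_{t,\hat s,a}d^{\pi_2}_t(\hat s)\,(\pi_1-\pi_2)(a|\hat s)\,Q^{\pi_1}_t(\hat s,a). \tag{24}$$

It follows by telescoping $V^{\pi_1}_t(\hat s_t)$ along a trajectory of $\pi_2$.

Let $(P_0,c_0)$ and $(P_1,c_1)$ be the augmented transition matrices and expected cost increments under $\pi$ and $\tilde\pi$. They satisfy the hypotheses of Theorem 2, with $l_{\hat s}$ and $u_{\hat s}$ the extreme importance ratios at $\hat s$. Here $F(\theta)=\mathcal J_D((1-\theta)\pi+\theta\tilde\pi)$ and $\Omega_0=\Omega$. By (24), $F'(0)=\mathcal L_D(\tilde\pi,\pi)$. So (17) bounds $|\mathcal E_D(\tilde\pi,\pi)|$ by the first term of (8).

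Applying (24) to $\pi'$ and $\tilde\pi$ gives, with arguments suppressed,

$$\mathcal E_D(\pi',\pi)-\mathcal E_D(\tilde\pi,\pi)=\sum_{t,\hat s,a}d^\pi_t\,(\pi'-\tilde\pi)(Q^{\pi'}_t-Q^\pi_t)+\sum_{\hat s,a}(\pi'-\tilde\pi)\sum_t(d^{\tilde\pi}_t-d^\pi_t)Q^{\pi'}_t. \tag{25}$$

For the first sum, all action values lie in $[0,C_{\max}]$. Also, $V^{\pi'}_{t+1}-V^\pi_{t+1}$ is the expected sum of $H-t$ advantages of $\pi$ along a trajectory of $\pi'$. Hence

$$|Q^{\pi'}_t-Q^\pi_t|\le\min\{H\epsilon,C_{\max}\}.$$

For the second sum, apply (16) with horizon $t\le H$ and with $c_0=c_1$ the indicator of $\hat s$. This gives

$$\Big|\sum_{j\le t}(d^{\tilde\pi}_j-d^\pi_j)(\hat s)\Big|\le(e^\Theta-1)\,\bar d^\pi(\hat s).$$

Since $\pi'$ is stationary and $D\ge0$, the value $Q^{\pi'}_t(\hat s,a)$ is nonincreasing in $t$. Summation by parts yields

$$\Big|\sum_t(d^{\tilde\pi}_t-d^\pi_t)(\hat s)\,Q^{\pi'}_t(\hat s,a)\Big|\le(e^\Theta-1)\,C_{\max}\,\bar d^\pi(\hat s).$$

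Finally, $\sum_a|\pi'-\tilde\pi|=2\mathcal D_{TV}(\pi'\|\tilde\pi)$. So the absolute value of (25) is at most the second term of (8). This proves (8), and the choice $\tilde\pi=\pi'$ gives (9). ∎

## Appendix C. Proofs for Propositions 1 and 2

*Proof of Proposition 1.* The increment $D^\lambda$ is a nonnegative function of the augmented transition. Theorem 2 and (24), applied with $D^\lambda$ in place of $D$, give (10).

We have $D_t=\int_0^\infty D_t^\lambda\,d\lambda$, and both the return and the surrogate are linear in the cost. So if (10) holds for all $\lambda$ with some value of $\Theta$, then (9) holds with that value. It remains to prove (10) in the two special cases. In each, (24) still identifies the surrogate with the derivative along the policy mixture.

For part 1, use the chain on physical states, redirected to a cost-free absorbing state $\dagger$ at the first transition with $C>\lambda$. Charge that transition a cost of $1$. The expected total cost is $p_\lambda$. The ratio bounds are those of the policies, and $\rho(\dagger)=0$. So Theorem 2 applies.

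For part 2, set $\mu_0=\mu$. Use the chain on $\{0,\dots,d,\dagger\}$ started at $0$, with $\dagger$ absorbing and cost-free, and with

$$P(i,j)=\mathbb E_{s\sim\mu_i,\,a\sim\pi}\big[\mathbf 1\{C(s,a)\le\lambda\}\,\phi_j(s,a)\big]\quad(1\le j\le d),$$

$$c(i)=P(i,\dagger)=\mathbb P_{s\sim\mu_i,\,a\sim\pi}\big(C(s,a)>\lambda\big).$$

Its expected total cost is $p_\lambda$. Its entries are linear in the policy, and they change by factors in $[l,u]$ when $\pi$ is replaced by $\pi'$. Theorem 2 applies with first-visit distance at most $(d+1)(u/l-1)$. ∎

*Proof of Proposition 2.* The policy $\pi_k$ is feasible in (7) and has objective value $0$. Hence $\mathcal L(\pi_{k+1},\pi_k)\ge0$. The cost guarantees follow from (9), whose proof is unchanged when the state carries several running maxima.

For the reward, write

$$\sum_{t\le H}\gamma^tR_t=\sum_{h<H}(\gamma^h-\gamma^{h+1})\sum_{t\le h}R_t+\gamma^H\sum_{t\le H}R_t.$$

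The weights are nonnegative, and shortening the horizon cannot increase $\Theta$. Applying (17) to each undiscounted sum gives

$$\mathcal J(\pi_{k+1})\ge\mathcal J(\pi_k)+\mathcal L(\pi_{k+1},\pi_k)-\kappa\delta^2e^\delta\mathcal J(\pi_k).\qquad∎$$

## Appendix D. Proof for Proposition 3

*Part 1.* Take states $1,\dots,n$ and an absorbing state $n+1$, and start at $1$. The action *wait* keeps the state, and the action *advance* increases it by one. Only the transition from $n$ to $n+1$ has a cost, equal to $1$. In states $1,\dots,n$, let $\pi$ advance with probability $p$ and $\pi'$ with probability $(1+\eta)p$. Then

$$\mathcal J_D(\pi)=f(p):=\mathbb P(\mathrm{Bin}(H+1,p)\ge n),\qquad\mathcal E_D=f((1+\eta)p)-f(p)-\eta pf'(p).$$

The polynomial $f$ has lowest-order term $\binom{H+1}np^n$. As $p\to0$, we therefore have $\Theta\to n\eta$ and

$$\frac{\mathcal E_D}{\mathcal J_D(\pi)}\to(1+\eta)^n-1-n\eta\ge\binom n2\eta^2\ge\frac{(n\eta)^2}4.$$

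*Part 2.* In the same model, take $n=2$, $\eta=1$ and $p=1/(2H+2)$. The per-state KL divergence is $O(1/H)$. As $H\to\infty$,

$$f(p)\to1-\tfrac32e^{-1/2},\qquad f(2p)\to1-2e^{-1},\qquad pf'(p)=(H+1)Hp^2(1-p)^{H-1}\to\tfrac14e^{-1/2}.$$

Substituting these limits into $\mathcal E_D$ gives the claim.

*Part 3.* Let $k=2j+1\ge3$ and $H=k^2+j$. The agent starts at a hub. At each visit to the hub, with probability $\lambda$ and regardless of the action, it incurs cost $1$ and is absorbed. Otherwise it follows a deterministic cost-free path back to the hub. The return takes $k$ steps under action 0 and $k+1$ steps under action 1.

If action 1 has probability $p$, then $\mathcal J_D$ is a polynomial in $(\lambda,p)$ of the form $\lambda f(p)+O(\lambda^2)$. Here $f(p)$ is the expected number of hub visits by time $H$ when $\lambda=0$. Visits $0,\dots,k-1$ always occur by time $H$, and visit $k+1$ never does. Hence

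$$f(p)=k+\mathbb P(\mathrm{Bin}(k,p)\le j),\qquad f'(p)=-k\binom{2j}j\big(p(1-p)\big)^j.$$

It follows that $f(1/2)=k+1/2$ and $f'''(1/2)=8jk\binom{2j}j4^{-j}$, which is of order $k^{3/2}$.

Let $\pi$ and $\pi'$ use $p=1/2$ and $p=2/3$ at the hub, and agree elsewhere. Then $\Theta=1$. As $\lambda\to0$,

$$\frac{F'''(0)}{F(0)}\to\frac{f'''(1/2)}{27f(1/2)}.$$

This limit is of order $\sqrt k$, so it is unbounded. ∎
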